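# On the Exact Restarting Threshold of Nesterov's ODE under Nonlinear Non-Conservative Vector Fields in the Averaging Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic resets can stabilize Nesterov's ODE when its driving term is a strongly convex gradient plus a monotone non-conservative term, but the known conditions on the resetting period are only sufficient. We find the exact threshold in the averaging limit. In this limit the timer is fixed, the curvature of the potential tends to infinity at a fixed condition number greater than one, and the Lipschitz constant of the non-conservative term grows like the square root of the curvature. The worst-case growth exponent per period, taken over all dimensions, converges to an explicit integral. If the integral is negative, resets exponentially stabilize every field of the class. If it is positive, we construct a Lipschitz field, in dimension polylogarithmic in the curvature, whose equilibrium is unstable. The threshold is strictly smaller than the one for linear fields, which we also compute. Hence the restarted dynamics can be unstable for a field although they are exponentially stable for each of its linearizations.

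## I. Introduction

Nesterov's ODE [1] is the standard continuous-time model of accelerated gradient methods. With a timer $\tau$ of speed $\eta\in(0,1]$, it reads

$$\ddot x+\frac{3}{\tau}\dot x+\mathcal G(x)=0,\qquad \dot\tau=\eta. \tag{1}$$

In games and directed networks, $\mathcal G$ is not a gradient. Write $\mathcal G=\nabla J+R$, where $J$ is $\kappa_J$-strongly convex with $\ell_J$-Lipschitz gradient, and $R$ is monotone and $\ell_K$-Lipschitz. Ochoa, Abdelgalil and Poveda [2] used averaging, under the scaling $\ell_K\propto\sqrt{\ell_J}$, to show that an arbitrarily small linear $R$ can destabilize (1). They recovered stability by resetting $(\dot x,\tau)$ to $(0,T_0)$ whenever $\tau=T$, provided that

$$\sqrt{T_0^2+4\eta^2/\kappa_J}<T\le 2\min\{3(1-\eta),\kappa_J\eta\}/\ell_K. \tag{2}$$

In terms of $\nu:=\ell_K/\sqrt{\kappa_J}$, condition (2) forces $\nu T\le\sqrt3$. Their instability analysis is linear, and they leave the nonlinear case open. This suggests a question: how long can the resetting period be before some nonlinear field becomes unstable?

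The available results do not settle it. Sufficient reset conditions for games, and a simulation that diverges under slow resets, appear in [3]. Linear fields without resets are analyzed through Bessel functions in [4]. Sufficient conditions for convergence under gradient errors, also without resets, are given in [5].

We answer the question in the averaging limit of [2]: $\kappa_J\to\infty$, with $\sigma:=\ell_J/\kappa_J>1$, $\nu$, $\eta$, $T_0$ and $T$ fixed. The answer is the sign of

$$\Lambda:=\frac1\eta\int_{\nu T_0}^{\nu T}\psi(u)\,du, \tag{3}$$

where

$$\psi(u):=\max_{1\le w\le\sigma}\frac{\sqrt w-3w/u}{w+m(w)},\qquad m(w):=\frac{(w-1)(\sigma-w)}{2(\sigma-1)}.$$

The first contribution is a lower bound. For each $\Lambda'<\Lambda$ and all large $\kappa_J$, we construct a field in dimension $O(\ln^2\kappa_J)$ and a solution whose squared distance to the equilibrium is multiplied by at least $e^{\Lambda'}$ in every period. If $\Lambda>0$, this gives an unstable equilibrium. The potential has a Lipschitz gradient, and $R$ is linear and skew-symmetric.

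The second contribution is a matching upper bound, which identifies $\Lambda$ as the exact limiting worst-case exponent. We also show that the exponent of linear fields is always strictly smaller. For $\nu T_0\ge3/2$, the nonlinear stability condition reduces to $\nu(T-T_0)<3\ln(T/T_0)$, whatever the condition number. For $\nu T_0<3/2$, it is strictly more restrictive. We do not treat periods of order $\kappa_J^{-1/2}$, which are the ones used in [2] to obtain acceleration.

The proofs draw on earlier ideas. The Lyapunov function is of the type used for conservative fields in [1], [6]. Realizing a prescribed trajectory by convex interpolation [7] was used to construct heavy-ball cycles in [8]. Self-similar mixtures of spirals give sharp rates for time-invariant conservative dynamics in [9], [10], and [10] spreads the frequencies over a band to prevent close returns, as we do. The new ingredients are a band that moves with the timer, the optimal balance between damping and rotational forcing, and a passage through the reset that loses almost no energy.

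Section II collects preliminaries, and Section III sets up the averaging regime. Section IV constructs the unstable fields. Section V proves the matching stability results. Section VI evaluates an example, and Section VII concludes.

## II. Preliminaries

We identify $\mathbb C^d$ with $\mathbb R^{2d}$, with inner product $\langle x,y\rangle=\operatorname{Re}\sum_k x_k\bar y_k$, and write $\operatorname{sinc}\theta=\sin\theta/\theta$. For $\sigma>1$, let $\mathcal F_\sigma$ be the set of $1$-strongly convex functions with $\sigma$-Lipschitz gradient. For triples $\mathsf d=(x,g,f)$ and $\tilde{\mathsf d}=(\tilde x,\tilde g,\tilde f)$ in $\mathbb R^n\times\mathbb R^n\times\mathbb R$, define

$$Q(x,g):=\frac{\langle g-x,\sigma x-g\rangle}{2(\sigma-1)},$$

$$\Delta(\mathsf d,\tilde{\mathsf d}):=Q(x-\tilde x,g-\tilde g)-\Big|f-\tilde f-\tfrac12\langle g+\tilde g,x-\tilde x\rangle\Big|.$$

For a symmetric matrix $H$, we have $Q(x,Hx)=\langle m(H)x,x\rangle$.

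**Theorem 2.1 (Interpolation [7, Thm. 4]).** Given a family of triples $\mathsf d_i=(x_i,g_i,f_i)$, there is $J\in\mathcal F_\sigma$ with $\nabla J(x_i)=g_i$ and $J(x_i)=f_i$ for all $i$ if and only if $\Delta(\mathsf d_i,\mathsf d_j)\ge0$ for all $i,j$. □

Here the inequalities of [7] for $(i,j)$ and $(j,i)$ are combined into one. The statement in [7] concerns finite families. It extends to arbitrary families by the finite intersection property, because the elements of $\mathcal F_\sigma$ that match one given triple form a compact set in $C^1_{\rm loc}$.

Let $\phi:=f-\frac12\langle g,x\rangle$, so that $\Delta(\mathsf d,0)=Q(x,g)-|\phi|$. Expanding gives

$$f-\tilde f-\tfrac12\langle g+\tilde g,x-\tilde x\rangle=\phi-\tilde\phi+\tfrac12\big(\langle g,\tilde x\rangle-\langle\tilde g,x\rangle\big). \tag{4}$$

Consequently, for a constant $C_\sigma$,

$$\Delta(\mathsf d,\tilde{\mathsf d})\ge\Delta(\mathsf d,0)+\Delta(\tilde{\mathsf d},0)-C_\sigma X, \tag{5}$$

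where $X:=|\langle x,\tilde x\rangle|+|\langle x,\tilde g\rangle|+|\langle g,\tilde x\rangle|+|\langle g,\tilde g\rangle|$.

*Hybrid Dynamical Systems:* We study the system $\mathcal H$ of [2], with solutions understood as in [11]. For $0<T_0<T$, it is

$$\begin{aligned}
&\tau\in[T_0,T]: && \dot q=p,\quad \dot p=-\tfrac3\tau p-\mathcal G(q),\quad\dot\tau=\eta,\\
&\tau=T: && (q,p,\tau)^+=(q,0,T_0).
\end{aligned}$$

Its period is $P:=(T-T_0)/\eta$, and $q_j$ denotes the value of $q$ at the $j$-th jump. With $x^\star$ the zero of $\mathcal G$, let $\mathcal A:=\{x^\star\}\times\{0\}\times[T_0,T]$.

**Definition 2.2.** The set $\mathcal A$ is *uniformly globally exponentially stable* (UGES) if there are $c_1,c_2>0$ such that, along every solution, the distance to $\mathcal A$ at hybrid time $(t,j)$ is at most $c_1e^{-c_2(t+j)}$ times the initial distance. It is *unstable* if some neighborhood of $\mathcal A$ is left by solutions that start arbitrarily close to $\mathcal A$. □

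## III. Restarted Nesterov's ODE: The Averaging Regime

Fix $\sigma>1$, $\nu>0$, $\eta\in(0,1]$ and $0<T_0<T$, and let $\varepsilon>0$ be small.

**Assumption 3.1.** The field is $\mathcal G=\nabla J+R$ on some $\mathbb R^n$, where:

1. $J$ is $\kappa_J$-strongly convex and $R$ is monotone;
2. $\nabla J$ is $\ell_J$-Lipschitz and $R$ is $\ell_K$-Lipschitz;
3. $\kappa_J=\varepsilon^{-2}$, $\ell_J=\sigma\varepsilon^{-2}$ and $\ell_K=\nu\varepsilon^{-1}$. □

Item 3 is the scaling $\ell_K=\alpha\sqrt{\ell_J}$ of [2], with $\alpha=\nu/\sqrt\sigma$. We do not require $\alpha\le1$. After a change of time unit, the same regime describes a fixed curvature, a non-conservative term of size $O(\varepsilon)$, and timer bounds of order $1/\varepsilon$.

Translate $x^\star$ to $0$. After moving a constant vector from $\nabla J$ to $R$, we may assume that $\nabla J(0)=R(0)=0$ and $J(0)=0$. Put $\hat J:=\varepsilon^2J\in\mathcal F_\sigma$, $\hat R:=\varepsilon R$, $N:=P/\varepsilon$ and $\gamma(t):=3/(T_0+\eta t)$. In the fast time $s=t/\varepsilon$, one period of $\mathcal H$ is

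$$x''+\varepsilon\gamma(\varepsilon s)x'+\nabla\hat J(x)+\varepsilon\hat R(x)=0,\qquad s\in[0,N],\qquad x'(0)=0. \tag{6}$$

The worst-case exponent is

$$\Lambda_\varepsilon:=\sup\ \limsup_{j\to\infty}\frac1j\ln|q_j-x^\star|^2,$$

where the supremum ranges over all dimensions, all fields satisfying Assumption 3.1, and all complete solutions. We define $\Lambda_\varepsilon^{\rm lin}$ in the same way over *linear fields*, meaning those with $J$ quadratic and $R$ linear.

The function $\psi$ in (3) has a mechanical meaning. A circular motion of unit radius and squared frequency $w$ receives power $\nu\sqrt w$ from the rotation and loses $\gamma w$ to damping. Its energy is $w$ for a quadratic potential, but Theorem 2.1 allows it to be as large as $w+m(w)$. A larger stored energy makes the relative loss smaller.

**Lemma 3.2.** The function $\psi$ is locally Lipschitz and strictly increasing on $(0,\infty)$. Moreover:

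(a) $\psi(u)\ge1-3/u$, with equality if and only if $u\ge3/2$.

(b) The function $D_u(w):=\sqrt w-(3/u+\psi(u))w+|\psi(u)|m(w)$ has maximum $0$ on $[1,\sigma]$. Its maximizer $w_u$ is unique, is locally Lipschitz in $u$, and attains the maximum that defines $\psi(u)$.

(c) $u\psi(u)\to-\dfrac{6(\sqrt\sigma+1)}{3\sqrt\sigma+1}$ as $u\to0$. □

*Proof.* The first assertion holds because $\psi$ is a maximum of strictly increasing, uniformly locally Lipschitz functions over a compact set.

Put $\psi_0:=1-3/u$. Taking $w=1$ gives $\psi(u)\ge\psi_0$. Equality holds if and only if $\sqrt w-w-\psi_0m(w)\le0$ on $[1,\sigma]$.

If $u\ge3/2$, then $|\psi_0|\le1$. Since $0\le m(w)\le(w-1)/2$,

$$\sqrt w-w+|\psi_0|m(w)\le-\tfrac12(\sqrt w-1)^2.$$

This gives $\psi(u)=\psi_0$ and $\max D_u=D_u(1)=0$.

If $u<3/2$, the function $\sqrt w-w-\psi_0m(w)$ vanishes at $w=1$ with derivative $-(1+\psi_0)/2>0$, so $\psi(u)>\psi_0$. In this case $\psi(u)<0$, so $\max D_u=0$ by the definition of $\psi$, with the same maximizers.

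In both cases $D_u''\le-\sigma^{-3/2}/4$, and $D_u'$ is locally Lipschitz in $u$, uniformly in $w$. Hence $w_u$ is unique and locally Lipschitz.

Finally, $u\psi(u)\to-3/(1+\max_w m(w)/w)$ as $u\to0$. This maximum is attained at $w=\sqrt\sigma$ and equals $(\sqrt\sigma-1)/(2\sqrt\sigma+2)$, which gives (c). ∎

With $u(t):=\nu(T_0+\eta t)$ and $\Psi(t):=\nu\psi(u(t))$, we have

$$\Psi(t)=\max_{1\le w\le\sigma}\frac{\nu\sqrt w-\gamma(t)w}{w+m(w)},\qquad\Lambda=\int_0^P\Psi(t)\,dt. \tag{7}$$

## IV. Instability under Nonlinear Mappings

Our first result realizes every exponent below $\Lambda$.

**Theorem 4.1.** Let $\Lambda'<\Lambda$. For all sufficiently small $\varepsilon$, there are $n=O(\ln^2(1/\varepsilon))$, a number $\lambda$ with $\lambda^2>e^{\Lambda'}$, and a field $\mathcal G$ on $\mathbb R^n$ with the following properties.

- $\mathcal G$ satisfies Assumption 3.1, with $x^\star=0$ and with $R$ linear and skew-symmetric.
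- For every $k\in\mathbb Z$, the system $\mathcal H$ has a solution that starts with $|q|=\lambda^k$, $p=0$, $\tau=T_0$ and satisfies $|q_j|=\lambda^{k+j}$ for all $j\ge1$.

In particular, if $\Lambda>0$, then for all small $\varepsilon$ some field satisfying Assumption 3.1 makes $\mathcal A$ unstable. □

*Proof.* We prescribe a trajectory, read off from (6) the gradient that it requires, and apply Theorem 2.1. All $o(1)$ and $O(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in time.

*Step 1 (Slow Profiles):* Approximate the bounded functions $\sqrt{w_{u(t)}}$ and $m(w_{u(t)})$ in $L^1[0,P]$. By (7), we obtain smooth functions $\omega:[0,P]\to(1,\sqrt\sigma)$ and $c:[0,P]\to[0,\infty)$ such that

$$c<m(\omega^2),\qquad\int_0^P\frac{\nu\omega-\gamma\omega^2}{\omega^2+c}\,dt>\Lambda'.$$

We may require that $\omega$ equals one constant $\omega_0$, and that $c=0$, near both endpoints.

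Choose $\beta\in(0,1)$ and $m_0>0$ so small that

$$m\big((\omega(t)+\beta\xi)^2\big)\ge c(t)+m_0\qquad\text{for all }t\in[0,P],\ |\xi|\le1, \tag{8}$$

and such that, with $\bar w:=\omega^2+\beta^2/3$, the solution of

$$\dot{\mathcal E}=\frac{\nu\omega-\gamma\bar w}{\bar w+c}\,\mathcal E,\qquad\mathcal E(0)=\frac{\bar w(0)}2,$$

satisfies $\mathcal E(P)>e^{\Lambda'}\mathcal E(0)$. Put $a:=\sqrt{\mathcal E/(\bar w+c)}$. Then choose $\delta>0$ such that

$$\lambda_0^2:=\frac{\mathcal E(P)}{(1+\delta^2)\mathcal E(0)}>e^{\Lambda'},\qquad\lambda_0\ne1,$$

with $\lambda_0>0$. None of these choices depends on $\varepsilon$.

*Step 2 (Three Waves):* Let $d=\lceil\ln^2N\rceil$, and take the nodes $\xi_1,\dots,\xi_d\in[-1,1]$ of Lemma A.1. That lemma lets us replace averages over the nodes by integrals, up to $o(1)$. Define

$$\Omega(t):=\operatorname{diag}\{\omega(t)+\beta\xi_k\}_{k=1}^d,\qquad\Omega_0:=\Omega(0)=\Omega(P),\qquad\mathbf 1:=d^{-1/2}(1,\dots,1).$$

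Let $y$ and $z$ solve $v''+\varepsilon\gamma(\varepsilon s)v'+\Omega_0^2v=0$ in $\mathbb C^d$, with

$$y(0)=\mathbf 1,\quad y'(0)=0,\qquad z(N)=\mathbf 1,\quad z'(N)=i\delta\,\Omega_0\mathbf 1.$$

Note that $y$ is real. Put $M:=\sqrt N$. Since $\varepsilon M\to0$, variation of constants gives

$$\begin{aligned}
y(s)&=\cos(\Omega_0s)\mathbf 1+o(1), && s\in[0,2M],\\
z(s)&=\big[\cos(\Omega_0(s-N))+i\delta\sin(\Omega_0(s-N))\big]\mathbf 1+o(1), && s\in[N-2M,N],
\end{aligned}\tag{9}$$

together with the corresponding formulas for $y'$ and $z'$. The third wave is

$$\zeta(s):=a(\varepsilon s)\exp\Big(i\int_0^s\Omega(\varepsilon\theta)\,d\theta\Big)\mathbf 1.$$

It satisfies $|\zeta|=a$, and

$$|\zeta'|^2=\bar wa^2+o(1),\qquad|\Omega\zeta|^2=\bar wa^2+o(1),\qquad\langle i\zeta,\zeta'\rangle=\omega a^2+o(1). \tag{10}$$

The state space is the orthogonal sum of copies $A_k,B_k$ of $\mathbb C^d$, indexed by $k\in\mathbb Z/r\mathbb Z$. The integer $r\ge3$ is fixed in Step 5, and no earlier constant depends on it. Let $U$ be the orthogonal shift $A_k\to A_{k+1}$, $B_k\to B_{k+1}$. Let $S$ vanish on each $A_k$ and act as $-i\nu$ on each $B_k$. Then $S$ is skew-symmetric, has norm $\nu$, and commutes with $U$. Let $H(t)$ act as $\Omega(t)^2$ on every block, and put $H_0:=H(0)$.

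Fix a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. Put $\vartheta_1:=\vartheta(s/M)$ and $\vartheta_2:=\vartheta((N-s)/M)$. For a parameter $\lambda>0$, define $x(s)$, $s\in[0,N]$, by its only nonzero components:

$$\cos\vartheta_1\,y\ \in A_0,\qquad\sin\vartheta_1\sin\vartheta_2\,\zeta\ \in B_0,\qquad\lambda\cos\vartheta_2\,z\ \in A_1.$$

Thus $x'(0)=0$ and $x(N)=\lambda Ux(0)$. Finally, set

$$g:=-x''-\varepsilon\gamma x'-\varepsilon Sx,\qquad f(s):=\tfrac12|\Omega_0\mathbf 1|^2+\int_0^s\langle g,x'\rangle,\qquad\mathsf d(s):=(x,g,f)(s).$$

*Step 3 (Energy Balance):* The energy $E:=f+\frac12|x'|^2$ satisfies $E(0)=\mathcal E(0)+o(1)$ and

$$E'=-\varepsilon\gamma|x'|^2-\varepsilon\langle Sx,x'\rangle.$$

On $[2M,N-2M]$, (10) gives $E'=\varepsilon\big(\dot{\mathcal E}(\varepsilon s)+o(1)\big)$. The two remaining intervals contribute $(1+\lambda^2)O(\varepsilon M)$. Since the blocks are orthogonal,

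$$E(N)=\mathcal E(P)+o(1)+\lambda^2o(1),$$

where both error terms are independent of $\lambda$. Hence, for small $\varepsilon$, the equation $E(N)=\lambda^2(1+\delta^2)f(0)$ has a unique positive solution, and $\lambda=\lambda_0+o(1)$. Fix this $\lambda$. Because $\frac12|x'(N)|^2=\lambda^2\delta^2f(0)$, we obtain

$$f(N)=\lambda^2f(0),\qquad E(s)=\mathcal E(\varepsilon s)+o(1). \tag{11}$$

Let $e:=g-H(\varepsilon s)x$. For small $\varepsilon$, we have $\Omega=\Omega_0$ and $c=0$ wherever $y$ or $z$ contributes to $x$. Each wave $v$ is bounded together with its first three derivatives, and $v''+\Omega^2v$ and its derivative are $O(\varepsilon)$. The derivatives of the cutoffs are $O(1/M)$. Therefore

$$|x|+|x'|+|x''|+|g|=O(1),\qquad|e|+|e'|=o(1). \tag{12}$$

On $Z:=[0,M]\cup[N-M,N]$ we have $e=0$ exactly. Thus $f-\frac12\langle H_0x,x\rangle$ is constant on each of these two intervals. It vanishes at $s=0$ by definition and at $s=N$ by (11). So, for $s\in Z$, the triple $\mathsf d(s)$ is interpolated by the quadratic

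$$J_0(x):=\tfrac12\langle H_0x,x\rangle\in\mathcal F_\sigma.$$

For $k\in\mathbb Z$, define

$$\mathsf d_k(s):=\big(\lambda^kU^kx(s),\ \lambda^kU^kg(s),\ \lambda^{2k}f(s)\big).$$

Steps 4–7 show that these triples, together with the zero triple, satisfy the condition of Theorem 2.1.

*Step 4 (Comparison with the Origin):* We claim that

$$\phi(s)=c(\varepsilon s)|x(s)|^2+o(1). \tag{13}$$

Indeed, $\phi=E-\frac12|x'|^2-\frac12\langle Hx,x\rangle+o(1)$. On $[2M,N-2M]$, by (10) and (11), this equals $\mathcal E-\bar wa^2+o(1)=ca^2+o(1)$.

On $[0,2M]$, the quantity $\frac12|v'|^2+\frac12|\Omega_0v|^2$ equals $\mathcal E(0)+o(1)$ for both $v=y$ and $v=\zeta$. On $[N-2M,N]$, it equals $\mathcal E(P)+o(1)$ for both $v=\zeta$ and $v=\lambda z$. On each of these intervals the squares of the two cutoffs sum to one. So $\phi=o(1)$ there, which proves (13).

By (9) and Lemma A.1,

$$|y(s)|^2=\tfrac12+\tfrac12\cos(2\omega_0s)\operatorname{sinc}(2\beta s)+o(1).$$

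The main term has a positive infimum over $s\in\mathbb R$. The same bound applies to $\operatorname{Re}z$, and $a$ is bounded below. Hence $|x(s)|\ge c_0$ for a constant $c_0>0$. Combining (8), (12) and (13), we get for small $\varepsilon$

$$\Delta(\mathsf d(s),0)\ge m_0|x(s)|^2-o(1)\ge\Delta_0:=m_0c_0^2/2. \tag{14}$$

By symmetry and homogeneity, it remains to compare $\mathsf d_0(s_1)$ with $\mathsf d_k(s_2)$ for $k\ge0$. If $s_1,s_2\in Z$, both triples are interpolated by $J_0$, so $\Delta\ge0$. We exclude this case from now on.

*Step 5 (Distant Periods):* By (5), (12) and (14), there is a constant $C$ such that

$$\Delta(\mathsf d_0(s_1),\mathsf d_k(s_2))\ge\Delta_0(1+\lambda^{2k})-C\lambda^k.$$

Since $\lambda\to\lambda_0\ne1$, we can fix $r\ge3$, independently of $\varepsilon$, so that the right side is positive for all $k\ge r-1$. For $2\le k\le r-2$, the two triples occupy different blocks. Then $X=0$, and (5) gives $\Delta>0$.

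*Step 6 (Adjacent Periods):* Let $k=1$. The only shared block is $A_1$, so $X=0$ unless $s_1\ge N-2M$ and $s_2\le2M$. Suppose these two inequalities hold, and call the two positions $x$ and $\tilde x$.

Both triples satisfy $\phi=o(1)$ and $g=H_0x+o(1)$. Since $H_0$ is symmetric, (4) and (8) give

$$\Delta\ge m_0|x-\tilde x|^2-o(1).$$

It therefore suffices to bound $|x-\tilde x|$ below by a positive constant.

Suppose first that $N-s_1\ge M/2$. Then $|\operatorname{Im}z(s_1)|^2=\delta^2/2+o(1)$ by (9) and Lemma A.1. The point $\tilde x$ has no $B_0$ component, and its $A_1$ component is real. Hence, with $\vartheta_2$ and $a$ evaluated at $s_1$ and $\varepsilon s_1$,

$$|x-\tilde x|^2\ge a^2\sin^2\vartheta_2+\tfrac12\lambda^2\delta^2\cos^2\vartheta_2-o(1),$$

which is bounded below.

Suppose next that $N-s_1<M/2$. Then $s_1\in Z$, so $s_2>M$. Both numbers $s_2\pm(N-s_1)$ exceed $M/2$. By (9) and Lemma A.1, $\langle z(s_1),y(s_2)\rangle=o(1)$. Thus $|x-\tilde x|^2\ge c_0^2-o(1)$.

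*Step 7 (One Period):* Let $k=0$. Suppose that $\Delta(\mathsf d(s_1),\mathsf d(s_2))<0$ along a sequence $\varepsilon\to0$, with $s_1<s_2$. Pass to a subsequence on which $s_2-s_1\to h\in[0,\infty]$.

Consider first $h=\infty$. By (9), (12) and the definition of $\zeta$, each inner product in $X$ is, up to $o(1)$, the real part of a bounded number of sums

$$\frac1d\sum_{l=1}^d\pi(\xi_l)e^{i\theta\xi_l}.$$

Here $\pi$ is a polynomial of degree at most four with bounded coefficients, and $\beta(s_2-s_1)\le|\theta|\le2N$. Lemma A.1 gives $X=o(1)$. By (5) and (14), $\Delta>0$ for small $\varepsilon$, a contradiction.

Consider now $h<\infty$. The times are not both in $Z$, so $s_1\to\infty$ and $N-s_2\to\infty$. Freeze $H_1:=H(\varepsilon s_1)$ and put $\tilde e:=g-H_1x$. By (12), $\tilde e'=o(1)$ on $[s_1,s_2]$. The contribution of the symmetric matrix $H_1$ cancels in the following expression, so

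$$\begin{aligned}
&f(s_2)-f(s_1)-\tfrac12\langle g(s_1)+g(s_2),x(s_2)-x(s_1)\rangle\\
&\qquad=\int_{s_1}^{s_2}\Big\langle\tilde e(s)-\frac{\tilde e(s_1)+\tilde e(s_2)}2,\,x'(s)\Big\rangle ds=o(1)(s_2-s_1)^2.
\end{aligned}$$

Expanding $Q$ and using (8), we obtain

$$\Delta\ge m_0|x(s_2)-x(s_1)|^2-o(1)(s_2-s_1)^2. \tag{15}$$

Since $s_1$ and $N-s_2$ tend to infinity, (9) and Lemma A.1 give, at $s_1$ and wherever the respective wave is used,

$$|y|^2=\tfrac12+o(1),\quad|y'|^2=\tfrac{\bar w}2+o(1),\quad|z|^2=\tfrac{1+\delta^2}2+o(1),\quad|z'|^2=\tfrac{(1+\delta^2)\bar w}2+o(1).$$

If $h=0$, these relations and (10) bound $|x'(s_1)|$ below, while $x''$ is bounded. If $h>0$, the same lemma gives for each wave $v$

$$|v(s_2)-v(s_1)|^2=2|v(s_1)|^2\big(1-\cos(\omega(\varepsilon s_1)h)\operatorname{sinc}(\beta h)\big)+o(1).$$

The cutoffs vary by $o(1)$ on $[s_1,s_2]$, so

$$|x(s_2)-x(s_1)|^2\ge2c_0^2\big(1-|\operatorname{sinc}(\beta h)|\big)-o(1).$$

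In either case, $|x(s_2)-x(s_1)|/(s_2-s_1)$ is bounded below along the subsequence. Then (15) gives $\Delta>0$ for small $\varepsilon$, again a contradiction.

*Step 8 (The Vector Field):* Theorem 2.1 now provides $\hat J\in\mathcal F_\sigma$ that interpolates all $\mathsf d_k(s)$ and the zero triple. Define

$$\mathcal G(x):=\varepsilon^{-2}\nabla\hat J(x)+\varepsilon^{-1}Sx$$

on $\mathbb R^{4rd}$. This field satisfies Assumption 3.1 and vanishes at $0$. By the definition of $g$, each curve $\lambda^kU^kx(\cdot)$ solves (6) from rest, and it ends where the next curve begins. Concatenating these curves gives the stated solutions, because $|x(0)|=1$.

If $\Lambda>0$, take $\Lambda'=0$, so that $\lambda>1$. Letting $k\to-\infty$ gives unbounded solutions that start arbitrarily close to $\mathcal A$. ∎

**Remark 4.2.** The constructed $R$ is divergence-free, as the rotational term of [2] is. The potential is $C^{1,1}$, whereas the Helmholtz decomposition in [2] is stated for analytic fields. Convolving $\hat J$ with a narrow Gaussian gives an analytic element of $\mathcal F_\sigma$ with a uniformly close gradient. Analytic fields therefore reproduce the growth above, up to an arbitrarily small error, for any prescribed number of periods. So, for $\Lambda>0$ and small $\varepsilon$, no stability estimate holds uniformly over the analytic fields of the class. We do not claim that they are individually unstable. □

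## V. Precluding Instability: The Exact Resetting Condition

The next theorem shows that Theorem 4.1 cannot be improved. We write $\tilde J(q):=J(q)-J(x^\star)$, with the decomposition normalized as in Section III.

**Theorem 5.1.** There are $C,\varepsilon_0>0$, depending only on $(\sigma,\nu,\eta,T_0,T)$, such that the following holds for $\varepsilon<\varepsilon_0$. For every field satisfying Assumption 3.1, every solution of $\mathcal H$ obeys

$$\tilde J(q_{j+1})\le e^{\Lambda+C\varepsilon}\,\tilde J(q_j),\qquad j\ge1.$$

If $\Lambda+C\varepsilon<0$, then $\mathcal A$ is UGES. □

*Proof.* Along (6), let $v:=x'$, $g:=\nabla\hat J(x)$ and $E:=\hat J(x)+\frac12|v|^2$. Strong convexity gives $|x|^2\le2E$ and $|x||v|\le E$.

*Step 1 (A Pointwise Inequality):* Define on $[0,P]$

$$k:=\frac{\nu}{2\sqrt{w_{u}}},\qquad b:=\gamma+\frac\Psi2-k,$$

where $u=u(t)$. Both functions are Lipschitz by Lemma 3.2. We claim that

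$$-(\gamma-b)|v|^2-b\langle g,x\rangle+\nu|x||v|\le\Psi E. \tag{16}$$

For $x=0$, this reads $-k|v|^2\le0$. For $x\ne0$, put $w:=\langle g,x\rangle/|x|^2\in[1,\sigma]$. Since $|g|\ge w|x|$, Theorem 2.1 applied to $x$ and $0$ gives

$$\Big|\hat J(x)-\frac w2|x|^2\Big|\le Q(x,g)\le m(w)|x|^2.$$

Now use $\nu|x||v|\le k|v|^2+\nu^2|x|^2/(4k)$. By the choice of $b$, the terms in $|v|^2$ cancel. The left side of (16) minus the right side is then at most

$$\nu|x|^2\left[\frac{w+w_u}{2\sqrt{w_u}}-\Big(\frac3u+\psi(u)\Big)w+|\psi(u)|m(w)\right].$$

The bracket is $D_u(w)$ with $\sqrt w$ replaced by its tangent line at $w_u$. It is concave, and it has the same value and derivative as $D_u$ at $w_u$. So $w_u$ also maximizes the bracket over $[1,\sigma]$, and the maximum is $0$. This proves (16).

*Step 2 (Flows and Jumps):* Consider $V:=E+\varepsilon b(\varepsilon s)\langle x,v\rangle=(1+O(\varepsilon))E$. Almost everywhere,

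$$V'=\varepsilon\big[-(\gamma-b)|v|^2-b\langle g,x\rangle-\langle v,\hat R(x)\rangle\big]+\varepsilon^2\big[(\dot b-\gamma b)\langle x,v\rangle-b\langle x,\hat R(x)\rangle\big].$$

Since $|\hat R(x)|\le\nu|x|$, inequality (16) gives $V'\le(\varepsilon\Psi+O(\varepsilon^2))V$. Integrating over $[0,N]$ and using (7), we get $E(N)\le e^{\Lambda+C\varepsilon}E(0)$.

A jump sets $v=0$ and does not increase $E$. This proves the stated estimate. Finally, $E$ is comparable to the squared distance to $\mathcal A$, and it grows by at most the factor $e^{\nu P}$ on any interval of flow. Since jumps occur with period $P$, UGES follows when $\Lambda+C\varepsilon<0$. ∎

For linear fields, the exponent is different.

**Theorem 5.2.** As $\varepsilon\to0$,

$$\Lambda_\varepsilon^{\rm lin}\to\Lambda^{\rm lin}:=2\ln\cosh\frac{\nu P}2-\frac3\eta\ln\frac T{T_0}.$$

If $\Lambda^{\rm lin}<0$, then for all small $\varepsilon$ the set $\mathcal A$ is UGES for every linear field satisfying Assumption 3.1. □

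*Proof.* Write $\varepsilon^2\mathcal G(x)=Lx$. Testing against a complex eigenvector shows that every eigenvalue $\mu$ of $L$ satisfies

$$\operatorname{Re}\mu\ge1,\qquad|\operatorname{Im}\mu|\le\varepsilon\nu,\qquad|\mu|\le\sigma+\varepsilon\nu.$$

Hence $N|\operatorname{Im}\sqrt\mu|\le\nu P/2$.

The map $q_j\mapsto q_{j+1}$ is $\varphi(L)$. Here the entire function $\varphi(\mu)$ is the value at $N$ of the solution of $x''+\varepsilon\gamma x'+\mu x=0$ with $x(0)=1$ and $x'(0)=0$. The substitution $x=\exp(-\frac12\int_0^{\varepsilon s}\gamma)\,Y$ gives

$$Y''+(\mu+O(\varepsilon^2))Y=0,\qquad Y(0)=1,\qquad Y'(0)=O(\varepsilon).$$

The propagator of $Y''+\mu Y=0$ is uniformly bounded on $[0,N]$. Variation of constants and Grönwall's inequality therefore yield

$$\varphi(\mu)=(T_0/T)^{3/(2\eta)}\cos(N\sqrt\mu)+O(\varepsilon).$$

Since $|\cos\theta|\le\cosh(\operatorname{Im}\theta)$, the spectral radius of $\varphi(L)$ is at most $e^{\Lambda^{\rm lin}/2}+O(\varepsilon)$. This gives the upper bound and the stability assertion.

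For the lower bound, let $\varrho$ be the least multiple of $\pi/N$ that is at least $1+\varepsilon\nu$. Let $L$ be multiplication on $\mathbb C$ by $\mu=(\varrho+i\varepsilon\nu/(2\varrho))^2$. For small $\varepsilon$, we have $\operatorname{Re}\mu\in[1,\sigma]$ and $\operatorname{Im}\mu=\varepsilon\nu$, so Assumption 3.1 holds. Moreover, $|\cos(N\sqrt\mu)|=\cosh(\nu P/(2\varrho))\to\cosh(\nu P/2)$. ∎

We now combine the three theorems. Call a fixed $T>T_0$ *safe* if, for all small $\varepsilon$, the set $\mathcal A$ is UGES for every field satisfying Assumption 3.1. Call it *unsafe* if, for all small $\varepsilon$, some such field makes $\mathcal A$ unstable.

**Corollary 5.3.** Let $\sigma>1$ and $\nu>0$. Then $\Lambda_\varepsilon\to\Lambda$ as $\varepsilon\to0$, and $\Lambda>\Lambda^{\rm lin}$. Moreover:

(a) If $\nu T_0\ge3$, every $T>T_0$ is unsafe.

(b) If $\nu T_0<3$, there is a unique $T^\star>T_0$ with $\int_{\nu T_0}^{\nu T^\star}\psi=0$. It exceeds $3/\nu$ and does not depend on $\eta$. Every $T\in(T_0,T^\star)$ is safe, and every $T>T^\star$ is unsafe.

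(c) In case (b), $\nu(T^\star-T_0)\le3\ln(T^\star/T_0)$, with equality if and only if $\nu T_0\ge3/2$.

(d) As $\nu T_0\to0$,
$$\nu T^\star\sim\frac{6(\sqrt\sigma+1)}{3\sqrt\sigma+1}\,\ln\frac1{\nu T_0}.$$

(e) For every $T_0$ and $\nu$, there is a nonempty open interval of values of $T$ with $\Lambda^{\rm lin}<0<\Lambda$. For each such $T$ and all small $\varepsilon$, some field $\mathcal G$ satisfying Assumption 3.1 makes $\mathcal A$ unstable, although $\mathcal A$ is UGES for the linear field $x\mapsto D\mathcal G(y)x$ at every point $y$ where $\mathcal G$ is differentiable. □

*Proof.* The limit follows from Theorems 4.1 and 5.1. By Lemma 3.2(a),

$$\Lambda\ge\nu P-\frac3\eta\ln\frac T{T_0}>\Lambda^{\rm lin},$$

and the first inequality is an equality exactly when $\nu T_0\ge3/2$. The function $\psi$ is negative on $(0,3)$, positive on $(3,\infty)$, and tends to $1$ at infinity. These facts give (a)–(c).

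For (d), apply Lemma 3.2(c) to $\int_{\nu T_0}^3\psi$, and note that $\int_3^u\psi\sim u$ as $u\to\infty$.

For (e), the function $T\mapsto\Lambda^{\rm lin}$ is strictly convex, vanishes at $T_0$ with negative derivative, and tends to infinity. It is therefore negative exactly on an interval $(T_0,T^{\rm lin})$. At $T^{\rm lin}$ we have $\Lambda>0$, so both inequalities hold just below $T^{\rm lin}$. Take the field of Theorem 4.1 with $\Lambda'=0$. Each of its Jacobians is a symmetric matrix with spectrum in $[\kappa_J,\ell_J]$ plus $\varepsilon^{-1}S$, so Theorem 5.2 applies to it. ∎

**Remark 5.4.** Condition (2) forces $\nu T\le\sqrt3$. In the averaging limit, every $T\in(T_0,3/\nu]$ is safe, including for $\eta=1$, and Corollary 5.3 says exactly how much further $T$ can be raised.

The gap between $\Lambda$ and $\Lambda^{\rm lin}$ has two sources. First, a linear field released from rest excites both senses of rotation, and only one of them gains energy. This produces the factor $\cosh^2(\nu P/2)$. A nonlinear potential can move almost all the energy into the growing rotation and return it almost to rest at the next reset, which produces $e^{\nu P}$. Second, while $\nu\tau<3/2$, a nonlinear potential can also slow the dissipation by raising the frequency and storing extra energy. The constant in (d) has the form of the flatness exponent in [6], with flatness parameter $1+\sigma^{-1/2}$. □

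## VI. Numerical Example

Take $\sigma=4$ and $\nu=2$, so that $\ell_K=\sqrt{\ell_J}$, together with $\eta=1/2$ and $T_0=1.25$. Condition (2) admits no $T$ for these data, since it requires $T\le\sqrt3/2<T_0$.

*Thresholds:* Here $\nu T_0\ge3/2$, so $T^\star$ solves $2(T-T_0)=3\ln(T/T_0)$. This gives $T^\star\approx1.78$. The linear threshold solves $\cosh(2(T-T_0))=(T/T_0)^3$, which gives $T^{\rm lin}\approx2.81$.

*Instability with Stable Linearizations:* At $T=2.5$, the limiting worst-case multipliers of $|q-x^\star|$ per period are

$$e^{\Lambda^{\rm lin}/2}=\frac{\cosh2.5}8\approx0.77,\qquad e^{\Lambda/2}=\frac{e^{2.5}}8\approx1.52.$$

For small $\varepsilon$, every linear field of the class is therefore exponentially stabilized. Some nonlinear field of the same class has solutions that grow by more than half in every period. These values are evaluations of the formulas above, not simulations.

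## VII. Conclusions and Future Directions

In the averaging limit, and over all dimensions, the sign of the integral (3) decides whether timer-based resets stabilize Nesterov's ODE for every field of the class, except in the critical case $\Lambda=0$. The resulting threshold is strictly below the linear one, so Jacobian eigenvalues cannot certify the largest safe period. Three questions remain open: the critical case, the exact threshold for periods of order $\kappa_J^{-1/2}$, and the threshold in a dimension that stays fixed as $\varepsilon\to0$.

## Appendix A. Auxiliary Lemma

**Lemma A.1.** For all large $N$ and $d=\lceil\ln^2N\rceil$, there are $\xi_1,\dots,\xi_d\in[-1,1]$ such that, as $N\to\infty$,

$$\max_{0\le l\le4}\ \sup_{|\theta|\le2N}\left|\frac1d\sum_{k=1}^d\xi_k^le^{i\theta\xi_k}-\frac12\int_{-1}^1\xi^le^{i\theta\xi}\,d\xi\right|\to0.$$

In particular, if $\pi_N$ are polynomials of degree at most four with bounded coefficients, $|\theta_N|\to\infty$ and $|\theta_N|\le2N$, then $d^{-1}\sum_k\pi_N(\xi_k)e^{i\theta_N\xi_k}\to0$. □

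*Proof.* Draw the nodes independently and uniformly from $[-1,1]$. Fix $l$ and $\theta$. By Hoeffding's inequality, the real part of the difference exceeds $(\ln N)^{-1/4}$ in modulus with probability at most $2\exp(-\frac12(\ln N)^{3/2})$. The same holds for the imaginary part.

Take a union bound over $l$ and over a grid of $O(N^2)$ values of $\theta$ with spacing $1/N$. For large $N$, some choice of nodes satisfies all these bounds. Both terms of the difference are $1$-Lipschitz in $\theta$, which gives the first claim. The second follows because the integrals are $O(1/|\theta|)$, by integration by parts. ∎
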